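# The Memory Cost of On-line Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model selection compares the evidences of candidate models. A model with hidden variables usually has no sufficient statistic of fixed dimension, so its evidence depends on the whole data set. The on-line variational Bayes method keeps only a few running averages. In singular models, however, the variational free energy can miss the log evidence by a multiple of $\log T$, where $T$ is the amount of data.

We study how much an on-line learner must store to follow the exact evidence. We treat finitely many analytic models with compact parameter sets of dimension at most $K$, under a local moment condition. The condition holds for every exponential family with hidden variables whose natural parameter stays in the interior of its domain. The data are independent draws from one of the candidates, and the priors satisfy a doubling condition. Neither identifiability nor a nonsingular Fisher matrix is assumed.

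We prove that $2K+1$ running averages give the log Bayes factors between correct models up to an error that is bounded in probability. After a fixed burn-in, $O(\log^K(1/\varepsilon))$ averages give these log Bayes factors, and the posteriors of the correct models, within $\varepsilon$, with probability $1-\varepsilon$ at each large $T$. For the Bayes factor against a known true distribution, we bound the optimal number of bits from both sides by an eigenvalue count. For adding a second unit to a known $N$-dimensional Gaussian, the answer is of order $(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^N\log T$.

## 1 Introduction

For an exponential family, Bayesian learning can be done on-line without loss, because the posterior and the Bayes factors depend only on a running average of the sufficient statistics. Essentially no other smooth model with a fixed support has this property (Koopman 1936). In particular, it is generally lost when some variables are hidden.

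Sato (2000) recovered the form of this update for Exponential Family models with Hidden variables (EFH models). His on-line version of the Variational Bayes (VB) method (Attias 1999) averages expected sufficient statistics, keeps a conjugate posterior, and compares models by a free energy. Stochastic and streaming variational inference follow the same plan (Hoffman et al. 2013; Broderick et al. 2013).

A redundant model with hidden variables is typically singular, and its evidence does not follow the BIC formula (Watanabe 2009). Even the global maximum of the batch VB free energy can then have the wrong coefficient of $\log T$, although it may still select the right number of units (Watanabe & Watanabe 2006; Wang & Yang 2024). This leaves open whether any learner with a state of fixed dimension can follow the evidence itself.

In this paper, we answer the question for compact analytic models, well-specified data and doubling priors.

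1. A conjugate update with $2K+1$ averages reproduces every divergent term of the log Bayes factor between correct models (Theorem 1).
2. With $O(\log^K(1/\varepsilon))$ averages, the remaining error, and the total variation error of the posterior, fall below $\varepsilon$ (Theorem 2). The number of averages does not depend on $T$.
3. For the Bayes factor against a known true distribution, the optimal memory is about $\frac12\log_2T$ bits for each significant eigenvalue of a covariance operator (Theorem 3). For a simple Gaussian mixture, it follows that no learner with $O(\log T)$ bits has vanishing error.

These results concern storage. Evaluating the free energy still requires an integral over the parameters, although that integral no longer involves the individual data.

The closest earlier work is on approximate sufficiency. Müller (1979) approximated product experiments by grouped data under dimension and compactness hypotheses. Hayashi & Tan (2018) found the off-line storage rate $\frac K2\log T$ for regular families. Huggins et al. (2017) used polynomial approximate sufficient statistics for generalized linear models, where a fixed error per observation accumulates with $T$. Doss et al. (2023) compared the Hellinger distance with finitely many moments for Gaussian location mixtures, and Gribonval et al. (2021) learned from random moments. Our quadratic exponent is a quasi-posterior in the sense of Chernozhukov & Hong (2003). Marin et al. (2014) studied when Bayes factors based on summaries are consistent. To our knowledge, none of these works approximates the exact evidence of general singular models with a number of statistics independent of $T$.

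Three ideas in the proofs come from elsewhere. Division by a monomial after resolution of singularities is the method of Watanabe (2009). We apply it to pairs of parameters in order to turn absolute errors into relative errors. The number $2K+1$ comes from Whitney's projection argument, used for analytic identifiability by Sontag (2002) and for bi-Lipschitz embeddings by Birbrair et al. (2021). Braverman et al. (2020) showed that approximating a sum of coin flips requires $\Omega(\log T)$ bits, together with a direct sum theorem. We prove a high-accuracy version with the constant $\frac12$ and reduce the evidence problem to it.

## 2 Models and Evidence

### 2.1 Analytic models with hidden variables

There are finitely many candidate models for $x\in\mathbb R^N$. Model $i$ has a compact parameter set $\Theta_i\subset\mathbb R^{K_i}$ and densities $p_\theta$ with respect to a common measure $\mu$. Let $\Theta$ be the disjoint union of the $\Theta_i$, and let $K=\max K_i\ge1$.

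**Condition (A).** For every $x$, the function $p_\theta(x)$ is holomorphic on a fixed complex neighborhood of $\Theta$ and real for real $\theta$. Each $\theta_0\in\Theta$ has a complex neighborhood $U$ and a function $B(x)\ge1$ such that

$$|p_\theta|\le Bp_{\theta_0}\ \text{ on }U,\qquad p_\theta\ge p_{\theta_0}/B\ \text{ on }U\cap\Theta,\qquad \int B^9p_{\theta_0}\,d\mu<\infty. \tag{2.1}$$

An EFH model has the form

$$p_\theta(x)=\int d\mu(z)\exp\big[r(x,z)\cdot\vartheta(\theta)+r_0(x,z)-\Psi(\vartheta(\theta))\big]. \tag{2.2}$$

It satisfies (A), after a null set is discarded, whenever $\vartheta$ is real analytic and takes values in the interior of $\{\Psi<\infty\}$. Indeed, with $\Delta=\vartheta(\theta)-\vartheta(\theta_0)$,

$$p_\theta(x)/p_{\theta_0}(x)=E_{\theta_0}[e^{r\cdot\Delta}\mid x]\,/\,E_{\theta_0}[e^{r\cdot\Delta}].$$

For $|\Delta|\le\delta$ and small $\delta$, the denominator has modulus between $\frac12$ and $2$. Jensen's inequality then gives (2.1) with $B=2E_{\theta_0}[e^{\delta|r|}\mid x]$.

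This covers Gaussian mixtures with unknown covariances, mixtures of factor analyzers, and hidden Markov models for sequences of a fixed length, on compact sets of positive probabilities and nonsingular covariances. Gaussian mixtures with a known common covariance satisfy (A) even when weights may vanish, with $B=Ce^{C|x|}$.

### 2.2 Evidence and prior mass

The data $x(1),\dots,x(T)$ are independent with density $\rho$. A model is called *correct* if it contains $\rho$. We assume that at least one model is correct. With the prior $P_i$, the evidence is

$$Z_i=\int\prod_{t=1}^Tp_\theta(x(t))\,dP_i(\theta).$$

Let $d(\theta,\theta')=\int|p_\theta-p_{\theta'}|\,d\mu$. We also allow a density as an argument of $d$. Put $V_i(r)=P_i\{d(\theta,\rho)\le r\}$.

**Condition (P).** There is a constant $D$ such that $0<V_i(2r)\le DV_i(r)$ for every correct model and all small $r$.

Appendix A shows that $d(\theta,\rho)^2$ is comparable with an analytic function. For a prior whose density is bounded above and below on a polytope, it follows that $V_i(r)\asymp r^{2\lambda_i}|\log r|^{m_i-1}$ (Watanabe 2009, Ch. 7). Here $\lambda_i$ is the learning coefficient and $m_i$ is its multiplicity. Such priors satisfy (P).

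Write $\zeta=\sqrt T\,d(\theta,\rho)$ and $V_{i,T}=V_i(T^{-1/2})$. Under (P), we have $V_{i,T}\ge T^{-C}$ for large $T$. Summing over dyadic shells gives, for any $c>0$ and large $T$,

$$\int_{\zeta\ge R}e^{-c\zeta^2}dP_i\le Ce^{-cR^2/2}\,V_{i,T}\qquad(R\ge0). \tag{2.3}$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the models, on $D$, and on the functions fixed in Lemma 2.

### 2.3 Differences of densities

The first lemma is the reason why the number of averages need not grow with $T$.

**Lemma 1.** Let $U\subset\mathbb C^n$ be open and let $Z\subset U\cap\mathbb R^n$ be compact. Let $F(x,z)$ be holomorphic in $z\in U$, real for real $z$, and bounded in modulus by $b(x)$, where $b\in L^2(\nu)$. Let $\|F(z)\|$ denote its norm in $L^2(\nu)$.

(a) There are a constant $C$ and a linear space $\mathcal I$ of bounded holomorphic functions on $U$ such that

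$$|f(z)|\le C\,\|F(z)\|\,\sup_U|f|\qquad(f\in\mathcal I,\ z\in Z). \tag{2.4}$$

The space $\mathcal I$ contains $F(x,\cdot)$ for almost every $x$, and $\int F(x,\cdot)g(x)\,d\nu$ for every $g\in L^2(\nu)$.

(b) The functions $F(\cdot,z)/\|F(z)\|$, for $z\in Z$ with $\|F(z)\|\ne0$, belong to finitely many families of unit vectors $A(\cdot,u)$, $u\in[-1,1]^n$. These satisfy $|A(x,u)|\le Cb(x)$ and $|A(x,u)-A(x,u')|\le Cb(x)|u-u'|$.

Let $e_1,e_2,\dots$ be the indicators of the half-open rational boxes in $\mathbb R^N$. Draw independent $\xi_{jl}$ uniformly from $[-1,1]$, and set

$$s_j=\sum_l2^{-l}\xi_{jl}e_l,\qquad j=1,\dots,2K+1. \tag{2.5}$$

These functions are bounded by one. They depend on the models only through $K$.

**Lemma 2.** Under (A), for almost every draw, the map $m(\theta)=E_\theta[s]$ satisfies

$$c\,d(\theta,\theta')\le|m(\theta)-m(\theta')|\le C\,d(\theta,\theta')\qquad(\theta,\theta'\in\Theta). \tag{2.6}$$

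Both lemmas are proved in Appendix A. We fix one such draw.

We next localize (A). For a model density $\rho_0$, the set $\{\theta:d(\theta,\rho_0)=0\}$ is compact. Cover it by a finite union $U$ of polydiscs centered at its points. Take them so small that (2.1) holds, with $\rho_0$ and a single $B$, on the fourfold enlargement $4U$. By compactness, for some $r>0$ the set $\{\theta:d(\theta,\rho_0)\le3r\}$ lies in $U$. We call this set a *cell*.

Fix finitely many cells whose inner balls, of radius $r$, cover all model densities. Let $r_*$ be the least of their radii $r$. Appendix A shows that, when $\theta$, $\theta'$ and $\rho$ belong to one cell,

$$|p_\theta-p_{\theta'}|\le CB\rho_0\,d(\theta,\theta'),\qquad d(\theta,\rho)\le\|v_\theta\|_\rho\le C\,d(\theta,\rho). \tag{2.7}$$

Here $v_\theta=p_\theta/\rho-1$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

### 2.4 Large sample expansion

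Define

$$G_T(g)=\frac1{\sqrt T}\sum_{t=1}^T\big(g(x(t))-E_\rho g\big),\qquad \ell(\theta)=\sum_{t=1}^T\log\frac{p_\theta(x(t))}{\rho(x(t))}.$$

**Lemma 3.** Assume (A) and (P), and take a cell that contains the ball of radius $r_*$ about $\rho$.

(a) On the cell, $|G_T(v_\theta)|\le W_T\,d(\theta,\rho)$, where $EW_T^2\le C$ and $\limsup_T\Pr(W_T>A)\le Ce^{-cA^2}$.

(b) For fixed $R$, uniformly over $\zeta\le R$,

$$\ell(\theta)=\sqrt T\,G_T(v_\theta)-\tfrac T2\|v_\theta\|_\rho^2+o_p(1).$$

(c) For a correct model and large $T$, we have $\int_{\zeta>R}e^\ell dP_i\le e^{-cR^2}V_{i,T}$ with probability at least $1-Ce^{-cR^2}$. For an incorrect model, $\int e^\ell dP_i\le e^{-c(\rho)T}$ with probability tending to one.

The proof is in Appendix B.

## 3 On-line Conjugate Method

### 3.1 Update rule and free energy

Given a vector of functions $s$, the learner keeps the average

$$\alpha(\tau)=\alpha(\tau-1)+\frac1\tau\big(s(x(\tau))-\alpha(\tau-1)\big). \tag{3.1}$$

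Let $\gamma$ be the number of data averaged, and let $m(\theta)=E_\theta[s]$. The on-line posterior $Q_i$ and the on-line free energy $F_i$ are defined by

$$dQ_i(\theta)=\exp\Big[\gamma\big(\alpha\cdot m(\theta)-\tfrac12|m(\theta)|^2\big)-F_i\Big]dP_i(\theta), \tag{3.2}$$

where $F_i$ normalizes $Q_i$. This has the conjugate form used by Sato (2000). The averaged functions do not follow a changing parameter estimate, so no discount factor is needed. One vector $\alpha$ serves all the candidates.

Subtracting from $\gamma(\alpha\cdot m-\frac12|m|^2)$ its value at $\rho$, which is common to all models, leaves

$$\tilde\ell(\theta)=\gamma\,(\alpha-m(\rho))\cdot(m(\theta)-m(\rho))-\tfrac\gamma2|m(\theta)-m(\rho)|^2. \tag{3.3}$$

It therefore suffices to compare $e^{\tilde\ell}dP_i$ with $e^\ell dP_i$.

### 3.2 Evidence up to a bounded error

**Theorem 1.** Assume (A) and (P), and use the $2K+1$ functions (2.5) with $\gamma=T$. For any two correct models,

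$$F_i-F_j=\log(Z_i/Z_j)+O_p(1).$$

If $i$ is correct and $j$ is not, then both $F_i-F_j$ and $\log(Z_i/Z_j)$ exceed $c(\rho)T$ with probability tending to one.

*Proof.* The vector $\xi=\sqrt T(\alpha-m(\rho))$ is bounded in probability. By (2.6) and (3.3),

$$-|\xi|^2-C\zeta^2\le\tilde\ell\le|\xi|^2-c\zeta^2.$$

For a correct model, (2.3) and the mass of $\{\zeta\le1\}$ give $\log\int e^{\tilde\ell}dP_i=\log V_{i,T}+O_p(1)$.

By Lemma 3(a,b), $\sup_{\zeta\le R}|\ell|=O_p(1)$ for every $R$. Together with (P) and Lemma 3(c), this gives $\log\int e^\ell dP_i=\log V_{i,T}+O_p(1)$.

On an incorrect model, $\zeta^2\ge c(\rho)T$ by compactness. Both integrals are then exponentially small, while $V_{i,T}\ge T^{-C}$. ∎

For the priors mentioned in Sec. 2.2, the on-line free energy thus contains the exact penalty $-\lambda_i\log T+(m_i-1)\log\log T$. The learner does not need to know $\lambda_i$ or $m_i$.

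### 3.3 Evidence up to a small error

To reduce the bounded error, we adapt the functions once to a rough estimate of $\rho$.

**Lemma 4.** Assume (A). For each integer $k\ge1$ there is $\eta_k>0$ with the following property. For every $\theta_0$ in a cell, there is an orthonormal system $s_1,\dots,s_J$ in $L^2(p_{\theta_0})$ with $J\le Ck^K$. If $\rho$ lies in the cell and $d(\theta_0,\rho)\le\eta_k$, then throughout the cell

$$\|v_\theta-w_\theta\|_\rho\le\delta d,\qquad \big||m(\theta)-m(\rho)|^2-\|v_\theta\|_\rho^2\big|\le\delta d^2,\qquad |G_T(v_\theta-w_\theta)|\le\delta W_T'd. \tag{3.4}$$

Here $w_\theta=(m(\theta)-m(\rho))\cdot s$, $d=d(\theta,\rho)$, $\delta=Ce^{-ck}$, and $E(W_T')^2\le1$ for every $T$. When $p_{\theta_0}=\rho$, the span of the $s_j$ may be required to contain the constants.

The proof is in Appendix B. The learner proceeds in three steps.

1. It averages (2.5) over the first $T_0$ data, and chooses from a finite net of $\Theta$ the point $\theta_0$ whose mean is nearest to this average.
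2. It chooses a cell whose inner ball contains $\theta_0$, and the functions of Lemma 4 for this $\theta_0$.
3. It applies (3.1) to all later data. It uses (3.2) with $\gamma=T-T_0$, restricted to the cell.

**Theorem 2.** Assume (A), and fix $D$ and $0<\varepsilon<\frac12$. The net, $T_0$ and $k$ can be chosen independently of $\rho$, the priors and $T$, with

$$J\le C\log^K(1/\varepsilon),$$

so that the following holds. For every $\rho$ in the models, all priors satisfying (P) with constant $D$, and each sufficiently large $T$, with probability at least $1-\varepsilon$,

$$\big\|Q_i-P_i(\cdot\mid x(1),\dots,x(T))\big\|_{TV}\le\varepsilon,\qquad\big|F_i-F_j-\log(Z_i/Z_j)\big|\le\varepsilon$$

for all correct $i,j$. On the same event, the free energy of every incorrect model is lower than that of every correct model by at least $c(\rho)T$.

*Proof.* Put $A=C_1\varepsilon^{-1/2}$ and $R=C_2A$, with large constants $C_1,C_2$. Choose $k=O(\log(1/\varepsilon))$ so that $\delta(AR+R^2)\le\varepsilon/40$.

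By (2.6) and Chebyshev's inequality, a fine net and a large $T_0$ give $d(\theta_0,\rho)\le\min(\eta_k,r_*)$ with probability at least $1-\varepsilon/2$, uniformly in $\rho$. The chosen cell then contains the ball of radius $r_*$ about $\rho$.

Apply Lemmas 3(a,b) and 4 to the later data, conditionally on the first $T_0$. The first $T_0$ data contribute $o_p(1)$ to $\ell$ on $\{\zeta\le R\}$, by (2.7). Outside a further event of probability $\varepsilon/2$, for large $T$, we have $W_\gamma,W_\gamma'\le A$, the bounds of Lemma 3(c) hold, and the $o_p(1)$ terms total at most $\varepsilon/40$. Equations (3.3) and (3.4) then give:

- $|\ell-\tilde\ell|\le\varepsilon/20$ on $\{\zeta\le R\}$;
- $\ell,\tilde\ell\ge-A-C$ on $\{\zeta\le1\}$;
- $\tilde\ell\le2A\zeta-\zeta^2/4\le-\zeta^2/8$ on the part of the cell where $\zeta>R$.

By (2.3) and Lemma 3(c), the region $\zeta>R$ carries at most a fraction $Ce^{A-cR^2}\le\varepsilon/20$ of either measure. On the remaining region, the two densities agree within the factor $e^{\varepsilon/20}$. Hence the logarithms of their total masses differ by at most $\varepsilon/2$, and the normalized measures differ by at most $\varepsilon$. The last assertion follows from the third bound above. ∎

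## 4 Memory for On-line Model Selection

We now ask whether the growth of $J$ as $\varepsilon\to0$ could be avoided by some other method. Consider one model, with prior $P$, and a known distribution $\rho$ in it. The log Bayes factor of the model against $\rho$ is

$$L_T=\log\int e^{\ell(\theta)}dP(\theta).$$

A *learner with $S$ bits* has states $M(t)\in\{0,1\}^S$, updated by

$$M(t)=f_t(M(t-1),x(t)).$$

Its output is a function of $M(T)$. All the maps are arbitrary measurable maps, and may depend on $T$ and on a random seed independent of the data. Any discount schedule, and any rule for splitting and merging units, is allowed as long as the state fits in $S$ bits.

Let $S(T,\varepsilon)$ be the least $S$ for which some learner is within $\varepsilon$ of $L_T$ with probability at least $1-\varepsilon$, when the data come from $\rho$. A lower bound for this task also applies to learners that must work for other data distributions as well.

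Restrict $P$ to $\{d(\theta,\rho)\le r_*\}$, weight it by $\exp(-\frac T2\|v_\theta\|_\rho^2)$, and normalize. Let $\Lambda_T$ be the resulting law of $h=\sqrt T\,v_\theta$ in $L^2(\rho)$, and let $\Sigma_T$ be its covariance operator. Define

$$J_T(\sigma)=\text{the number of eigenvalues of }\Sigma_T\text{ that exceed }\sigma.$$

**Theorem 3.** Assume (A) and (P). There are a constant $a>0$ and a function $\beta(\varepsilon)$, tending to zero with $\varepsilon$, such that for every small $\varepsilon$ and all $T\ge T(\varepsilon)$,

$$\big(\tfrac12-\beta(\varepsilon)\big)\,J_T(\varepsilon^{1/3})\log_2T\ \le\ S(T,\varepsilon)\ \le\ \tfrac12\,J_T(\varepsilon^a)\log_2T+C(\varepsilon). \tag{4.1}$$

The output is a single number, but the lower bound counts many directions. Halfway through the data, the learner does not know which direction the remaining data will favor. The log evidence is asymptotically a convex function of certain sums, and its curvature forces the learner to retain each significant sum. The next lemma gives the cost of doing so.

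**Lemma 5.** Let $e(x)$ be a vector with mean zero and identity covariance under $\rho$. Let $O$ be a matrix with $J$ orthonormal rows, and put $X_n=\sum_{t\le n}Oe(x(t))$. Suppose that a deterministic learner with $S$ bits satisfies

$$E\big|X_n-E[X_n\mid M(n)]\big|^2\le nJ/L^2$$

for an integer $L\ge2$. Then

$$S\ge\frac J2\Big(1-\frac{C_0}{\log_2L}\Big)\log_2n-C_1,$$

where $C_0$ is absolute and $C_1$ depends only on $L$ and the law of $e$.

Lemma 5 is proved in Appendix C, and Theorem 3 in Appendix D.

## 5 Examples

**A regular model.** Suppose that $\rho$ has a unique parameter, which is interior and has a nonsingular Fisher matrix. Let the prior have a positive continuous density. By the Laplace approximation, $\Sigma_T$ converges to the projection onto the $K$ score functions. Hence $S(T,\varepsilon)/\log_2T$ tends to $K/2$ when first $T\to\infty$ and then $\varepsilon\to0$.

**A rank-one signal.** Let $x$ be a $p\times q$ matrix with mean $uw^{\mathsf T}$ and independent standard Gaussian noise. Let $u$ and $w$ be uniform on unit balls, and let $\rho$ have mean zero. Then $V(r)\asymp r^{\min(p,q)}$, with an extra factor $|\log r|$ if $p=q$. It follows that $\int\|h\|^2d\Lambda_T\asymp1$.

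The part of $h$ that is not linear in $x$ has norm $O(\|h\|^2/\sqrt T)$. By symmetry under sign changes and permutations, the linear part has mean zero and scalar covariance. The corresponding limit is therefore $pq/2$, although the model has only $p+q$ parameters.

**Adding a Gaussian unit.** Let $\phi_b$ be the density of $\mathcal N(b,I_N)$. Following Hartigan (1985), take

$$\rho=\phi_0,\qquad p_{w,b}=(1-w)\phi_0+w\phi_b,$$

with $(w,b)$ uniform on $[0,1]\times[1,2]^N$. Condition (A) holds, and $V(r)\asymp r$.

**Corollary.** In this example, for every small $\varepsilon$ and all $T\ge T(\varepsilon)$,

$$S(T,\varepsilon)\asymp\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^N\log T,$$

with constants depending only on $N$. In particular, no sequence of learners with $O(\log T)$ bits computes $L_T$ with error $o_p(1)$.

*Proof.* We have $v_{w,b}=wg_b$, where $g_b=\sum_{\kappa\ne0}b^\kappa H_\kappa/\sqrt{\kappa!}$ and the $H_\kappa$ are the orthonormal Hermite polynomials. Under the weighted prior, the density of $b$ is bounded above and below. Given $b$, the variable $\sqrt T\,w$ is a truncated half-normal variable whose variance and second moment are of order one. Thus $\Sigma_T$ is comparable, as a quadratic form in the Hermite coefficients $y$, with

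$$q(y)=\int_{[1,2]^N}\Big(\sum_{\kappa\ne0}y_\kappa b^\kappa/\sqrt{\kappa!}\Big)^2db.$$

If a unit vector $y$ is supported on degrees above $k$, then $q(y)\le\sum_{n>k}(4N)^n/n!\le C^k/k!$.

If it is supported on degrees $1,\dots,k$, then $q(y)\ge C^{-k}/k!$. Indeed, expansion in Legendre polynomials bounds the coefficient vector of a polynomial of degree $k$ by $C^k$ times its $L^2$ norm on the cube, and $\kappa!\le k!$.

The min-max principle now gives $J_T(\sigma)\asymp(\log\frac1\sigma/\log\log\frac1\sigma)^N$. Theorem 3 completes the proof. ∎

## 6 Conclusion

For compact analytic models with well-specified data and doubling priors, hidden variables do not prevent on-line Bayesian model selection. A conjugate update with $2K+1$ averages recovers the singular complexity penalty, and any fixed accuracy needs only a fixed number of averages. Vanishing error is different: already for a two-unit Gaussian mixture, it is impossible with a fixed number of registers of $O(\log T)$ bits.

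We have not bounded the burn-in explicitly or the time needed to evaluate (3.2). Data from outside all the candidates, and changing environments, also remain to be studied.

## References

Atiyah, M. F. 1970. Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.*, **23**, 145–150.

Attias, H. 1999. Inferring parameters and structure of latent variable models by variational Bayes. *Proc. UAI*.

Birbrair, L., Fernandes, A., & Jelonek, Z. 2021. On the extension of bi-Lipschitz mappings. *Selecta Math.*, **27**.

Braverman, M., Garg, S., & Woodruff, D. P. 2020. The coin problem with applications to data streams. *Proc. FOCS*.

Broderick, T., Boyd, N., Wibisono, A., Wilson, A. C., & Jordan, M. I. 2013. Streaming variational Bayes. arXiv:1307.6769.

Chernozhukov, V., & Hong, H. 2003. An MCMC approach to classical estimation. *J. Econometrics*, **115**, 293–346.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. 2023. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, **51**, 62–95.

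Gribonval, R., Blanchard, G., Keriven, N., & Traonmilin, Y. 2021. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, **3**.

Hartigan, J. A. 1985. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Neyman and Kiefer*, II.

Hayashi, M., & Tan, V. Y. F. 2018. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory*, **64**, 875–888.

Hironaka, H. 1964. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.*, **79**, 109–326.

Hoffman, M. D., Blei, D. M., Wang, C., & Paisley, J. 2013. Stochastic variational inference. *JMLR*, **14**, 1303–1347.

Huggins, J. H., Adams, R. P., & Broderick, T. 2017. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Proc. NIPS*.

Koopman, B. O. 1936. On distributions admitting a sufficient statistic. *Trans. AMS*, **39**, 399–409.

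Marin, J.-M., Pillai, N. S., Robert, C. P., & Rousseau, J. 2014. Relevant statistics for Bayesian model choice. *J. Roy. Statist. Soc. B*, **76**, 833–859.

Müller, D. W. 1979. Asymptotically multinomial experiments and the extension of a theorem of Wald. *Z. Wahrsch. Verw. Gebiete*, **50**, 179–204.

Ranga Rao, R. 1962. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, **33**, 659–680.

Sato, M. 2000. On-line model selection based on the variational Bayes. ATR Technical Report TR-H-282.

Sontag, E. D. 2002. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.*, **12**, 553–583.

Wang, C., & Yang, Y. 2024. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Watanabe, K., & Watanabe, S. 2006. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *JMLR*, **7**, 625–644.

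Watanabe, S. 2009. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## Appendix A

We use resolution of singularities in the following form (Hironaka 1964; Atiyah 1970).

- Let a real analytic function be not identically zero near a point. There is a proper analytic map $\pi$ from a manifold of the same dimension onto a neighborhood of that point with the following property. Near each point of the manifold, in suitable coordinates, the function composed with $\pi$ is a monomial times a nonvanishing analytic function.

**Proof of Lemma 1.** Apply this to the nonnegative analytic function $\int F(x,z)^2d\nu$. Near a point where it vanishes identically, $F(x,\cdot)$ vanishes for almost every $x$. By compactness and properness, $Z$ is covered by finitely many such neighborhoods and finitely many images $\pi([-\delta,\delta]^n)$, on which

$$\|F(\pi(u))\|\asymp|u^\kappa|$$

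for a multi-index $\kappa$. We take each $\delta$ so small that $\pi$ extends holomorphically to the closed polydisc of radius $2\delta$ and maps it into $U$.

Let $\mathcal I$ consist of the bounded holomorphic $f$ that vanish on the neighborhoods of the first kind, and for which $f\circ\pi$ is divisible by $u^\kappa$ in every chart. The maximum principle gives

$$|f(\pi(u))/u^\kappa|\le(2\delta)^{-|\kappa|}\sup_U|f|,$$

which proves (2.4).

If $f=\int Fg\,d\nu$, then $|f\circ\pi|\le C\|g\||u^\kappa|$ on the real cube. Every monomial in its Taylor series is therefore divisible by $u^\kappa$, and $f\in\mathcal I$.

The Taylor coefficients of $F(x,\pi(u))$ belong to $L^2(\nu)$ by Cauchy's estimate. Those of monomials not divisible by $u^\kappa$ are orthogonal to every $g$, so they vanish almost everywhere. Hence $F(x,\cdot)\in\mathcal I$ for almost every $x$.

Finally, $F(x,\pi(u))/u^\kappa$ is bounded by $Cb(x)$ on the polydisc. On the cube it is Lipschitz with constant $Cb(x)$, and its norm is bounded below. Normalizing it, with both signs, gives the families in (b). ∎

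**Proof of Lemma 2.** By (A) and compactness, $|p_\theta|\le\bar p$ on a complex neighborhood of $\Theta$, for an integrable $\bar p$. For each pair of models, apply Lemma 1 with

$$z=(\theta,\theta'),\qquad F=(p_\theta-p_{\theta'})/\bar p,\qquad d\nu=\bar p\,d\mu.$$

Part (a) gives $|F|\le C\|F\|$ almost everywhere, so $\|F\|^2\le C\|F\|\,d(\theta,\theta')$. Together with the Cauchy–Schwarz inequality, this shows $\|F\|\asymp d(\theta,\theta')$.

By (b), the normalized differences lie in a compact set $\mathcal A$ of unit vectors that has $\eta$-nets of size $C\eta^{-2K}$. The $e_l$ span a dense subspace of $L^2(\nu)$, so $\max_l2^{-l}|\langle A,e_l\rangle|\ge c$ on $\mathcal A$. For each $A\in\mathcal A$, the $2K+1$ independent variables $\langle A,s_j\rangle$ thus have densities bounded by $C$. A union bound over the net gives

$$\Pr\Big(\min_{A\in\mathcal A}|\langle A,s\rangle|\le\eta\Big)\le C\eta^{-2K}\eta^{2K+1}.$$

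The minimum is therefore positive almost surely. Since $\langle F,s\rangle=m(\theta)-m(\theta')$, the lower bound in (2.6) follows. The upper bound holds because $s$ is bounded. ∎

**Proof of (2.7).** In a cell, apply Lemma 1 on $U\times U$ with

$$F=(p_\theta-p_{\theta'})/\rho_0,\qquad d\nu=\rho_0\,d\mu. \tag{A.1}$$

It gives $|F|\le CB\|F\|$ outside a fixed null set. Hence

$$\|F\|^2\le\Big(\int|F|\,d\nu\Big)^{1/2}\Big(\int|F|^3d\nu\Big)^{1/2}\le C\,d(\theta,\theta')^{1/2}\|F\|^{3/2}.$$

Thus $\|F\|\le C\,d(\theta,\theta')$, which proves the first inequality. The bounds on $\|v_\theta\|_\rho$ follow from $\rho\ge\rho_0/B$ and the Cauchy–Schwarz inequality. ∎

## Appendix B

Both lemmas use the following estimate in a cell. Let $s_1,\dots,s_J$ be bounded by multiples of $B^2$, where $J=0$ is allowed. Put

$$R_\theta=p_\theta/\rho-\sum_js_j\int p_\theta s_j\,d\mu,$$

and suppose that $\|R_\theta\|_\rho\le\delta$ for all complex $\theta\in2U$. Then, throughout the cell,

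$$\|R_\theta-R_{\theta'}\|_\rho\le C\delta\,d(\theta,\theta'),\qquad|G_T(R_\theta-R_{\theta'})|\le C\,Y_T\,d(\theta,\theta'), \tag{B.1}$$

where $Y_T^2=\int_{2U}|G_T(R_\theta)|^2\,d\mathrm{vol}(\theta)$ satisfies $EY_T^2\le C\delta^2$. The constants do not depend on $\rho$, $s$ or $T$.

To see this, use the space $\mathcal I$ of (A.1). As functions of $(\theta,\theta')$, the following belong to $\mathcal I$ by linearity: the value $R_\theta(x)-R_{\theta'}(x)$ for almost every $x$, and the integral $E_\rho[(R_\theta-R_{\theta'})g]$ for any $g$ bounded by a multiple of $B^2$.

For the first bound, fix a pair, let $g$ be its normalized difference $R_\theta-R_{\theta'}$, and apply (2.4). For the second, apply (2.4) to $G_T(R_\theta-R_{\theta'})$. The mean value inequality for holomorphic functions gives $\sup_U|G_T(R_\theta)|\le CY_T$. The bound on $EY_T^2$ follows from Fubini's theorem.

**Proof of Lemma 3.** (a) Take $J=0$ in (B.1), so that $\delta\le C$, and put $W_T=CY_T$. By the central limit theorem in the Hilbert space $L^2(2U)$, $Y_T$ converges in law to the norm of a Gaussian vector with bounded second moment. This gives the tail bound.

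(b) On $\{\zeta\le R\}$, (2.7) gives $|v_\theta|\le CRB^2/\sqrt T$. Since $E_\rho B^4<\infty$, we have $\max_t|v_\theta(x(t))|=o_p(1)$ uniformly.

By Lemma 1(b), each $\sqrt T\,v_\theta$ is a bounded multiple of some $A(\cdot,u)\rho_0/\rho$. The squares of these functions are continuous in the compact parameter $u$ and have an integrable envelope. The uniform law of large numbers gives $\sum_tv_\theta(x(t))^2=T\|v_\theta\|_\rho^2+o_p(1)$. Expanding $\log(1+v_\theta)$ and using $E_\rho v_\theta=0$ proves (b).

(c) Let $\alpha$ be the average of the functions (2.5), and let $c_0$ be the lower constant in (2.6). By Hoeffding's inequality, the event

$$\mathcal E=\{\sqrt T|\alpha-m(\rho)|\le c_0R/2\}$$

has probability at least $1-Ce^{-cR^2}$. If $\zeta>R$, then $\mathcal E$ implies $\sqrt T|\alpha-m(\theta)|\ge c_0\zeta/2$. Hence

$$E_\rho[1_{\mathcal E}\,e^{\ell(\theta)}]\le{\Pr}_\theta(\mathcal E)\le Ce^{-c\zeta^2}.$$

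Integrate over $\theta$, and use (2.3) and Markov's inequality. For an incorrect model, use the same argument with $R$ a small multiple of $\sqrt T$. ∎

**Proof of Lemma 4.** Write $p_0=p_{\theta_0}$. Let $\mathcal V_k$ be the real span of the Taylor coefficients of $p_\theta/\rho_0$ of degree below $k$, taken at the centers of the polydiscs. Its dimension is at most $Ck^K$. By Cauchy's estimate on $4U$, each coefficient is bounded by a multiple of $B$, and the Taylor remainder on $2U$ is at most $CBe^{-ck}$.

Let $s$ be an orthonormal basis of $(\rho_0/p_0)\mathcal V_k$ in $L^2(p_0)$, and let $\Pi$ be the orthogonal projection onto its span. Equivalence of norms on the fixed space $\mathcal V_k$ gives, for every $g$ in this span,

$$|g|\le C_kB^2\|g\|_{L^1(p_0)}\le C_kB^2\|g\|_{p_0}, \tag{B.2}$$

uniformly in $\theta_0$. With this choice of $s$,

$$R_\theta=p_\theta(1/\rho-1/p_0)+(1-\Pi)(p_\theta/p_0).$$

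Let $\eta=d(\theta_0,\rho)$, so that $|\rho-p_0|\le CB\rho_0\eta$. On $2U$, the first term is bounded by $CB^4\eta$. Its norm in $L^2(\rho)$ is at most $C\eta$, by (2.1).

The second term has norm at most $Ce^{-ck}$ in $L^2(p_0)$, and is bounded pointwise by $C_kB^2$. Replacing $p_0$ by $\rho$ changes its squared norm by at most $C_k\eta$. Thus $\|R_\theta\|_\rho\le Ce^{-ck}$ on $2U$ once $\eta\le\eta_k$.

If $p_{\theta^*}=\rho$, then $v_\theta-w_\theta=R_\theta-R_{\theta^*}$. So (B.1) gives the first and third bounds in (3.4).

Also, $|m(\theta)-m(\rho)|^2=\|w_\theta\|_{p_0}^2$. By (B.2), this differs from $\|w_\theta\|_\rho^2$ by a relative error of at most $C_k\eta$. The second bound now follows from the first and (2.7), after decreasing $\eta_k$.

When $p_0=\rho$, we have $\eta=0$, and the argument is unchanged if the constants are added to the span. ∎

## Appendix C

**Proof of Lemma 5.** Put $Y_t=E[X_t\mid M(t)]$ and $D_t=E|X_t-Y_t|^2$. For $u<t$, the conditional mean of $X_t$ given $M(u),x(u+1),\dots,x(t)$ is $Y_u+X_t-X_u$. These variables determine $M(t)$, so

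$$E|Y_u+X_t-X_u-Y_t|^2=D_t-D_u. \tag{C.1}$$

Choose $t\in\{0,\dots,n\}$ to minimize $D_t-2Jt/L^2$. The minimum is at most $-Jn/L^2$. Therefore $t\ge n/2$, and

$$D_t-D_u\le2J(t-u)/L^2\qquad(u\le t). \tag{C.2}$$

Let $[y]_r$ be the coordinatewise integer part of $y/r$, and let $H$ denote entropy in bits. Suppose that $E|y-y'|^2\le6Jr^2$ and that $y'$ is measurable with respect to $\mathcal G$. Then

$$H([y]_r\mid\mathcal G)\le CJ, \tag{C.3}$$

with an absolute constant. Indeed, the integer vector $[y]_r-[y']_r$ has mean square at most $14J$. Gibbs' inequality, against weights proportional to $e^{-|z|^2}$ on $\mathbb Z^J$, bounds its entropy by $CJ$.

For an integer $i\ge1$ with $L^{2i}\le t$, set $r=L^{i-1}$, $u=t-L^{2i}$, and $W=X_t-X_u$. By (C.1) and (C.2),

$$E|Y_t-Y_u-W|^2\le2Jr^2,\qquad E|Y_t-Y_u|^2\le3J(Lr)^2.$$

Two applications of (C.3) give

$$H\big([W]_r\mid[Y_t]_r,M(u)\big)\le CJ,\qquad H\big([Y_t]_{Lr}\mid M(u)\big)\le CJ.$$

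The central limit theorem for $e$ holds uniformly over convex sets (Ranga Rao 1962). Hence there is $i_0$, depending only on $L$ and the law of $e$, such that for $i\ge i_0$ every cube of side $r$ has probability at most $L^{-J}$ under $W$. So $H([W]_r)\ge J\log_2L$.

The variable $W$ is independent of $M(u)$, and the grids are nested. Consequently,

$$\begin{aligned}H\big([Y_t]_r\mid[Y_t]_{Lr}\big)&\ge H\big([Y_t]_r\mid M(u)\big)-H\big([Y_t]_{Lr}\mid M(u)\big)\\&\ge H([W]_r)-2CJ\ \ge\ J(\log_2L-C_0).\end{aligned}$$

Sum this over $i_0\le i\le\log(n/2)/(2\log L)$. By the chain rule, the sum is at most $H(Y_t)\le H(M(t))\le S$. ∎

## Appendix D

We prove Theorem 3. Norms of functions are taken in $L^2(\rho)$, and $T$ is large for the given $\varepsilon$. Put $\omega=\log_2D$. By (P), (2.3) and (2.7),

$$\Lambda_T(\|h\|\le r)\ge cr^\omega\quad(0<r\le1),\qquad\int e^{A\|h\|}d\Lambda_T\le Ce^{A^2}. \tag{D.1}$$

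Lemma 3(a) gives $|G_T(h)|\le W_T\|h\|$. Use Lemma 3(b) on $\{\zeta\le R\}$, use Lemma 3(c) and (D.1) on its complement, and let $R\to\infty$. This yields

$$L_T=c_T+\log I+o_p(1),\qquad I=\int e^{G_T(h)}d\Lambda_T(h), \tag{D.2}$$

where $c_T$ is deterministic. Choose $A_1=C\sqrt{\log(1/\varepsilon)}$ so that $W_T\le A_1$ with probability at least $1-\varepsilon/4$. On this event, $I\ge\varepsilon^C$.

### D.1 Upper bound

Let $\Pi_\sigma$ project onto the eigenvectors of $\Sigma_T$ with eigenvalues above $\sigma$. By Lemma 4 with $p_{\theta_0}=\rho$, the eigenvalues after the first $Ck^K$ have sum at most $Ce^{-ck}$. Hence $J_T(\sigma)\le C\log^K(1/\sigma)$, and the eigenvalues not exceeding $\sigma$ have sum at most $C\sqrt\sigma$.

Let $r$ be the length of $(1-\Pi_\sigma)\int h\,d\Lambda_T$. The variance of $h$ in the direction of this vector is at most $\sigma$. By (D.1), it is at least $(r/2)^2\Lambda_T(\|h\|\le r/2)\ge cr^{2+\omega}$. Therefore

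$$\int\|h-\Pi_\sigma h\|^2d\Lambda_T\le C\sigma^c.$$

The learner sums the $J_T(\sigma)$ leading eigenfunctions over the data. It rounds each term, independently and without bias, to a multiple of $\sqrt\sigma$. The eigenfunctions have mean zero and variance one. By Kolmogorov's inequality, all partial sums stay within $C(\varepsilon,\sigma)\sqrt T$ with probability at least $1-\varepsilon/4$. Thus $\frac12J_T(\sigma)\log_2T+C(\varepsilon,\sigma)$ bits suffice.

The stored sums give an estimate $\hat G(h)$ of $G_T(\Pi_\sigma h)$, with

$$E|\hat G(h)-G_T(h)|^2\le\|h-\Pi_\sigma h\|^2+\sigma\|h\|^2.$$

The output is $c_T+\log\hat I$, where $\hat I=\int\exp(\min\{\hat G(h),A_1\|h\|\})\,d\Lambda_T$. On $\{W_T\le A_1\}$,

$$|\hat I-I|\le\int e^{A_1\|h\|}\,|\hat G(h)-G_T(h)|\,d\Lambda_T.$$

The right side has expectation at most $\varepsilon^{-C}\sigma^c$. Take $\sigma=\varepsilon^a$ with $a$ large. Markov's inequality and (D.2) prove the upper bound.

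### D.2 Lower bound

Fix the seed of an optimal learner so that its success probability remains at least $1-\varepsilon$. We may assume $J:=J_T(\varepsilon^{1/3})\ge1$.

**Reduction to finite dimension.** Apply Lemma 4 with $p_{\theta_0}=\rho$, with the constants included, and with $\delta$ a high power of $\varepsilon$. Let $e=(e_1,\dots,e_{\bar J})$ be an orthonormal basis of the mean-zero part of the span. It does not depend on $T$, and $\bar J\le C\log^K(1/\varepsilon)$. Its fourth moments are finite, since each $e_j$ is bounded by a multiple of $B^2$.

Let $\bar h=(\langle h,e_j\rangle)_j$, let $\bar\Sigma$ be its covariance under $\Lambda_T$, and define

$$\Phi(y)=\log\int\exp(y\cdot\bar h)\,d\Lambda_T(h).$$

By (3.4), $\bar\Sigma$ differs from $\Sigma_T$ by at most $C\delta$ in operator norm. It therefore has at least $J$ eigenvalues above $\varepsilon^{1/3}/2$.

When $W_T\le A_1$ and $W_T'\le\varepsilon^{-1/2}$, equations (3.4) and (D.1) give $|I-\exp\Phi(G_T(e))|\le\delta\varepsilon^{-C}$. Hence the output is within $3\varepsilon$ of $c_T+\Phi(G_T(e))$ with probability at least $1-4\varepsilon$.

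**Two pasts with one future.** Put $n=\lfloor T/2\rfloor$. Write $G_T(e)=y+z$, where $y$ comes from the first $n$ data and $z$ from the rest. Draw a second copy of the first $n$ data, conditionally independently given $M(n)$, and let $y'$ be its contribution. Continue both copies with the same later data. The two outputs coincide, so

$$\Pr\big(|\Phi(y+z)-\Phi(y'+z)|\le6\varepsilon\big)\ge1-8\varepsilon. \tag{D.3}$$

**Curvature.** Set $A^2=\log\log(1/\varepsilon)$, and define the convex sets

$$\mathcal K_A=\{w\in\mathbb R^{\bar J}:\ |w\cdot\bar h|\le A\|h\|\ \text{ for }\Lambda_T\text{-almost every }h\}.$$

By Lemmas 3(a) and 4, applied to the two halves, each of $y,y',z$ lies in $\mathcal K_A$ with probability at least $1-C/A^2$.

For $w\in\mathcal K_{3A}$, (D.1) gives $|\Phi(w)|\le CA^2$ and $|\nabla\Phi(w)|\le e^{CA^2}$. For a unit vector $u$, put $X=u\cdot(\bar h-\nabla\Phi(w))$. The Cauchy–Schwarz inequality gives

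$$(u\cdot\bar\Sigma u)^2\le\Big(\int X^2d\Lambda_T\Big)^2\le\int X^2e^{w\cdot\bar h}d\Lambda_T\int X^2e^{-w\cdot\bar h}d\Lambda_T\le e^{CA^2}\,u\cdot\nabla^2\Phi(w)u. \tag{D.4}$$

**The two pasts are close.** By the central limit theorem, we can couple $z$ with $\tilde z\sim\mathcal N(0,\frac12I)$, independently of $(y,y')$, so that $z-\tilde z\to0$ in probability. The unit ball lies in $\mathcal K_1$, and $\Phi$ is Lipschitz on $\mathcal K_{3A}$ uniformly in $T$.

Put $\Delta=y-y'$ and $g(w)=\Phi(y+w)-\Phi(y'+w)$. By (D.3) and Markov's inequality, outside an event of probability $C/A^2$, the pair $(y,y')$ satisfies

$$y,y'\in\mathcal K_A,\qquad|\Delta|\le A\sqrt{\bar J},\qquad\Pr\big(|g(\tilde z)|\le7\varepsilon,\ \tilde z\in\mathcal K_{2A}\ \big|\ y,y'\big)\ge\tfrac12.$$

Fix such a pair with $\Delta\ne0$, and let $u=\Delta/|\Delta|$. By (D.4), the derivative of $g$ in the direction $u$ is at least $|\Delta|e^{-CA^2}(u\cdot\bar\Sigma u)^2$ throughout $\mathcal K_{2A}$. Each line parallel to $u$ meets $\mathcal K_{2A}$ in an interval, and the conditional density of $\tilde z$ on the line is at most one. Therefore

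$$\tfrac12\,|\Delta|\,(u\cdot\bar\Sigma u)^2\le14\,\varepsilon\,e^{CA^2},\qquad\text{that is,}\qquad(\Delta\cdot\bar\Sigma\Delta)^2\le28\,\varepsilon\,e^{CA^2}|\Delta|^3.$$

The factors $e^{CA^2}$ and $|\Delta|$ are bounded by powers of $\log(1/\varepsilon)$. Hence $\Delta\cdot\bar\Sigma\Delta\le\varepsilon^{2/5}$ for small $\varepsilon$.

Let the rows of $O$ be the $J$ leading eigenvectors of $\bar\Sigma$. Then $|O\Delta|^2\le2\varepsilon^{1/15}$ outside an event of probability $C/A^2$. For large $T$, we also have $E|O\Delta|^4\le16E|Oy|^4\le CJ^2$. The Cauchy–Schwarz inequality gives

$$E\big|Oy-E[Oy\mid M(n)]\big|^2=\tfrac12E|O\Delta|^2\le CJ/A.$$

Since $X_n=\sqrt T\,Oy$, Lemma 5 applies with $L=\lfloor c\sqrt A\rfloor$, which tends to infinity as $\varepsilon\to0$. Its constant $C_1$ does not depend on $T$, and is absorbed for large $T$. This proves the lower bound in (4.1). ∎
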